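# Fully-Heterogeneous Containment Control from One Scalar Comparison Lemma

Claude

*Autonomous unpublished manuscript*

**Abstract—** This paper gives a short proof of the containment theorem of Mazouchi, Tatari, Kiumarsi and Modares for networks of non-identical linear leaders and followers. The setting is theirs: labeled agents on a fixed directed graph, every follower reachable from a leader, marginally stable leaders, stabilizable followers, and feedforward gains formed from solutions of the regulator equations. For all positive observer gains, the followers' outputs approach the convex hull of the leaders' outputs exponentially. The main step is a scalar change of variable that turns the error equation of the adaptive distributed observer into a first-order consensus inequality. One elementary comparison lemma then gives both the convergence of the observers and the convexity of the containment weights. No Laplacian eigenvalues, Kronecker products or perturbation theorems for time-varying systems are used.

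## I. Introduction

In the containment control problem (CCP), followers use information from their neighbors to enter the convex hull of several leaders [2], [3]. For non-identical followers and identical leaders, the problem can be treated by cooperative output regulation [4], [5]. Mazouchi et al. [1] solved the fully-heterogeneous CCP, in which the leaders differ as well. Each follower computes convex weights, called normalized levels of influence (NLIs), estimates the leaders that can reach it, and tracks the weighted sum of their outputs. Their main result [1, Theorem 2] rests on a convergence theorem for these estimates [1, Theorem 1].

The shortest earlier route known to us applies the adaptive distributed observer analysis of Cai, Lewis, Hu and Huang [6] to each leader separately. This is the route of [1], and a single-leader variant appears in [7]. It needs four auxiliary results:

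1. The eigenvalues of a pinned Laplacian $H$ have positive real parts [8].
2. The spectrum of the Kronecker sum $I\otimes S-\beta H\otimes I$ is determined by those of $S$ and $H$.
3. A Hurwitz system still converges when its matrix and its input are perturbed by exponentially vanishing terms [6].
4. The matrix of NLIs exists and is row-stochastic [3].

This paper replaces all four by one scalar lemma, proved in Section II. If $v_i$ is the squared state estimation error of follower $i$, a suitable common factor $\rho(t)\to1$ makes $\rho(1+v_i)-1$ satisfy the ordinary consensus inequality. Both terms caused by adaptation disappear from the followers' inequalities, leaving only a decaying value at the leader. We obtain Theorems 1 and 2 of [1] under their original hypotheses, for the same algorithms and controller. The closed loop is analyzed with adaptation running, whereas the closed-loop argument in [1] replaces the estimated matrices by their limits.

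Several ingredients are borrowed. Maximum arguments for consensus appear in Moreau [9], and comparison at a first contact time is classical [10]. Weights that vary geometrically with graph distance are familiar from dynamic programming [11]. The closest technique is that of Yang et al. [12], who use the convexity inequality (7) below and an exponential rescaling of squared distances to synchronize identical nonlinear agents. The change of coordinates in Section VI is standard in output regulation [13]. Our contribution is the reduction of the adaptive observer by the substitution (9), and the resulting proof from a single lemma.

**Notations:** We write $f\lesssim g$ if $f(t)\le Mg(t)$ for all $t\ge0$ and some constant $M>0$, which may depend on initial conditions. This is a one-sided bound. The symbols $\operatorname{col}$, $\operatorname{diag}$ and $\operatorname{Co}$ denote stacking, block-diagonal arrangement and convex hull.

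## II. Preliminaries

Let $\mathcal G$ be a fixed directed graph with followers $\mathcal F=\{1,\dots,n\}$ and leaders $\mathcal R=\{n+1,\dots,n+m\}$. The weight $a_{ij}\ge0$ is positive exactly when $i$ receives information from $j$, and $j$ is then a neighbor of $i$. There are no self-loops, and leaders have no neighbors. Put $d_i=\sum_j a_{ij}$. For scalars, vectors or matrices $f_j$ attached to the agents, define

$$(\Delta f)_i=\sum_j a_{ij}(f_j-f_i),\qquad i\in\mathcal F .$$

For scalar $f$ this reads $\Delta f=-\mathcal L_1f_{\mathcal F}-\mathcal L_2f_{\mathcal R}$, where $[\mathcal L_1\ \ \mathcal L_2]$ consists of the follower rows of the Laplacian. Adding the same quantity to every $f_j$ leaves $\Delta f$ unchanged.

**Assumption 1.** Every follower can be reached from some leader along a directed path.

**Assumption 2.** Agents carry distinct labels, which they share and which distinguish leaders from followers.

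**Lemma 1 (Comparison).** Consider any graph satisfying Assumption 1, and let $\beta>0$. The following holds for every $c>0$ below a threshold that depends only on the graph and $\beta$. If differentiable functions $f_j:[0,\infty)\to\mathbb R$ satisfy

$$\dot f_i\le\beta(\Delta f)_i\quad(i\in\mathcal F),\qquad f_k\lesssim e^{-ct}\quad(k\in\mathcal R),$$

then $f_j\lesssim e^{-ct}$ for every agent $j$.

**Proof.** Let $h_j$ be the least number of edges on a path from a leader to $j$, with $h_j=0$ at leaders. For $0<\theta<1$, put $p_j=2-\theta^{h_j}\ge1$. Each follower $i$ has a neighbor $l$ with $h_l=h_i-1$, so

$$(\Delta p)_i=\sum_j a_{ij}(\theta^{h_i}-\theta^{h_j})\le\theta^{h_i-1}(\theta d_i-a_{il}).$$

Fix $\theta$ so small that this is negative for every follower. For all small $c>0$, we then have $\beta(\Delta p)_i<-cp_i$ on $\mathcal F$.

Put $b_j=Mp_je^{-ct}$, with $M$ so large that $f_j<b_j$ for all agents at $t=0$, and for all leaders at all times. Suppose that $f_i=b_i$ for some $i$ at a first time $t>0$. Then $i$ is a follower and $f_j\le b_j$ for all $j$, so at that time

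$$\dot b_i\le\dot f_i\le\beta(\Delta f)_i\le\beta(\Delta b)_i<-cb_i=\dot b_i .$$

This is impossible. Hence $f_j<b_j$ for all $j$ and $t$. $\square$

## III. Fully-Heterogeneous Containment Control Problem

The followers and the leaders obey

$$\begin{aligned}\dot x_i&=A_ix_i+B_iu_i,& y_i&=C_ix_i,& i&\in\mathcal F,\\ \dot\omega_k&=S_k\omega_k,& y_k&=D_k\omega_k,& k&\in\mathcal R.\end{aligned}\tag{1}$$

Here $\omega_k\in\mathbb R^q$, all outputs lie in $\mathbb R^Q$, and the dimensions of $x_i$ and $u_i$ may depend on $i$.

**Assumption 3.** Each pair $(A_i,B_i)$ is stabilizable.

In [1], each $C_i$ is also required to have full row rank. We do not need this.

**Assumption 4.** Each $S_k$ is marginally stable: its eigenvalues have nonpositive real parts, and those on the imaginary axis are semisimple.

We use this assumption in its textbook Lyapunov form: there is $P_k\succ0$ with $P_kS_k+S_k^TP_k\preceq0$. Indeed, $S_k$ is similar to the direct sum of a skew-symmetric matrix and a Hurwitz matrix. Take the identity on the first block and a Lyapunov matrix on the second.

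**Problem 1.** Find distributed inputs such that, for every follower $i$,

$$\operatorname{dist}\big(y_i(t),\operatorname{Co}\{y_k(t):k\in\mathcal R\}\big)\to0 .$$

The NLIs $\varphi_{ik}$, $i\in\mathcal F$, $k\in\mathcal R$, are the entries of $-\mathcal L_1^{-1}\mathcal L_2$. They define the reference and the containment error

$$y_i^*=\sum_{k\in\mathcal R}\varphi_{ik}y_k,\qquad e_i=y_i-y_i^* .$$

**Lemma 2.** Under Assumption 1, $\mathcal L_1$ is invertible, $\varphi_{ik}\ge0$ and $\sum_k\varphi_{ik}=1$. Thus $e_i\to0$ for all $i$ solves Problem 1.

**Proof.** Let $f$ be a constant real vector with $\Delta f=0$. By Lemma 1, if $f\le0$ at the leaders, then $f\le0$ everywhere. Applying this to $\pm f$ with $f_{\mathcal R}=0$ gives $\ker\mathcal L_1=\{0\}$. Arbitrary values at the leaders therefore have a unique extension with $\Delta f=0$, namely

$$f_i=\sum_k\varphi_{ik}f_k.\tag{2}$$

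Nonpositive values have a nonpositive extension, so $\varphi_{ik}\ge0$. Taking $f\equiv1$ gives $\sum_k\varphi_{ik}=1$. $\square$

## IV. Distributed Calculation of the NLIs

Let $\bar{\mathcal G}_i$ be the subgraph induced by follower $i$ and all agents with a path to $i$. Denote its set of leaders by $\mathcal R_i$.

Algorithms 1–3 of [1] work as follows. Each follower starts with its own label, its neighbors' labels and its weighted incoming edges. In each round it adds the records of its follower neighbors. Algorithm 1 collects labels and Algorithm 2 collects edges. Each stops at follower $i$ when the relevant records of $i$ and its follower neighbors are unchanged by their latest updates. Algorithm 3 evaluates the row of $-\mathcal L_1^{-1}\mathcal L_2$ belonging to $i$ on the collected graph.

**Proposition 1.** Under Assumptions 1–2, the algorithms terminate and give follower $i$ the set $\mathcal R_i$ and the numbers $\varphi_{ik}$, $k\in\mathcal R_i$. Moreover, $\varphi_{ik}=0$ for $k\notin\mathcal R_i$.

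**Proof.** By induction, after $r$ rounds follower $i$ holds the initial records of all followers at most $r$ edges upstream. The records are thus constant after $n-1$ rounds, when they describe $\bar{\mathcal G}_i$. Stopping is never premature. If round $r$ adds no follower label, no follower lies at upstream distance $r+1$. If it adds no edge, none lies at distance $r$, because every follower has an incoming edge. In either case none lies beyond distance $r$.

The graph $\bar{\mathcal G}_i$ satisfies Assumption 1 and contains all neighbors of its followers. A solution of $\Delta f=0$ on $\mathcal G$ therefore restricts to a solution on $\bar{\mathcal G}_i$. Write (2) for both graphs and compare the coefficients of the arbitrary values $f_k$. $\square$

The reference $y_i^*$ is consequently the output of the virtual exo-system

$$\dot\Omega_i=\bar S_i\Omega_i,\qquad y_i^*=\bar D_i\Omega_i .\tag{3}$$

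Here $\Omega_i=\operatorname{col}(\omega_k)$, $\bar S_i=\operatorname{diag}(S_k)$, and $\bar D_i$ is the block row with blocks $\varphi_{ik}D_k$, all indexed by $k\in\mathcal R_i$.

## V. Adaptive Distributed Observer for Heterogeneous Leaders

For a leader $k$, let $\mathcal G^k$ be the subgraph induced by $k$ and the followers it reaches, and let $\Delta^k$ be the operator $\Delta$ of this subgraph. The graph $\mathcal G^k$ satisfies Assumption 1 with $k$ as its only leader. For each $k\in\mathcal R_i$, follower $i$ runs

$$\begin{aligned}\dot\eta_i^k&=S_i^k\eta_i^k+\beta^\eta(\Delta^k\eta^k)_i,\\ \dot S_i^k&=\beta^S(\Delta^kS^k)_i,\\ \dot D_i^k&=\beta^D(\Delta^kD^k)_i,\end{aligned}\tag{4}$$

where $\eta_k^k=\omega_k$, $S_k^k=S_k$ and $D_k^k=D_k$.

This is the observer (31)–(33) of [1], written block by block. There, a follower substitutes its own estimate for that of a follower neighbor not reached by $k$, which deletes the corresponding edge. Solutions of (4) exist for all $t\ge0$, since the matrix equations are linear and, given their solutions, so is the first equation.

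**Theorem 1.** Let Assumption 4 hold, and let $\beta^\eta,\beta^S,\beta^D>0$. There is $c>0$, depending only on the graph and these gains, such that for all initial conditions and all $i\in\mathcal F$, $k\in\mathcal R_i$,

$$\|S_i^k-S_k\|+\|D_i^k-D_k\|\lesssim e^{-ct},\qquad\|\eta_i^k-\omega_k\|^2\lesssim e^{-ct}.$$

**Proof.** Choose $c$ below the thresholds of Lemma 1 for all the graphs $\mathcal G^k$ and all three gains. Fix $k$, work on $\mathcal G^k$, and write $\Delta=\Delta^k$.

The errors $\tilde S_j=S_j^k-S_k$ satisfy $\dot{\tilde S}_i=\beta^S(\Delta\tilde S)_i$ and vanish at the leader. Lemma 1, applied to each entry of $\pm\tilde S$, gives $\|\tilde S_i\|\lesssim e^{-ct}$. The same argument applies to $D_i^k-D_k$.

The errors $z_j=\eta_j^k-\omega_k$ also vanish at the leader, and

$$\dot z_i=S_kz_i+\tilde S_i(z_i+\omega_k)+\beta^\eta(\Delta z)_i.\tag{5}$$

Use the inner product $\langle a,b\rangle=a^TP_kb$ and its norm $|\cdot|$, and put $v_j=|z_j|^2$. By Assumption 4, $\langle z_i,S_kz_i\rangle\le0$ and $\omega_k$ is bounded. Since $|z_i|\le1+v_i$, there is one function $\sigma(t)=Me^{-ct}$ such that, for all followers in $\mathcal G^k$,

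$$2\langle z_i,\tilde S_i(z_i+\omega_k)\rangle\le\sigma(1+v_i).\tag{6}$$

Moreover,

$$2\langle z_i,z_j-z_i\rangle=v_j-v_i-|z_j-z_i|^2\le v_j-v_i.\tag{7}$$

Taking the inner product of (5) with $2z_i$ therefore gives

$$\dot v_i\le\beta^\eta(\Delta v)_i+\sigma(1+v_i).\tag{8}$$

Now set

$$\rho(t)=\exp\int_t^\infty\sigma(s)\,ds,\qquad f_j=\rho\,(1+v_j)-1.\tag{9}$$

Since $\dot\rho=-\sigma\rho$ and $\rho$ is the same for all agents, (8) becomes

$$\dot f_i=\rho\big(\dot v_i-\sigma(1+v_i)\big)\le\beta^\eta\rho\,(\Delta v)_i=\beta^\eta(\Delta f)_i .$$

At the leader, $f_k=\rho-1\lesssim e^{-ct}$. Lemma 1 and $\rho\ge1$ give $v_i\le f_i\lesssim e^{-ct}$. $\square$

**Remark 1.** Theorem 1 remains true, with a smaller rate, if Assumption 4 is read as allowing Jordan blocks on the imaginary axis. Replace every $S_j^k$ by $S_j^k-\frac c4I$ and every $\eta_j^k$ by $e^{-ct/4}\eta_j^k$, including $j=k$. This preserves the leader's state equation and (4), and makes the leader's matrix Hurwitz. As $c$ does not depend on that matrix, the theorem gives $\|\eta_i^k-\omega_k\|\lesssim e^{-ct/4}$ in the original variables. Theorem 2 below uses Assumption 4 only through Theorem 1, so it extends as well.

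## VI. Distributed Solution to the Containment Control Problem

**Assumption 5.** For each follower, there are matrices $\Pi_i,\Gamma_i$ solving the regulator equations

$$\Pi_i\bar S_i=A_i\Pi_i+B_i\Gamma_i,\qquad C_i\Pi_i=\bar D_i.\tag{10}$$

With $\eta_i=\operatorname{col}(\eta_i^k:k\in\mathcal R_i)$, the control law of [1] is

$$u_i=K_i^1x_i+K_i^2\eta_i.\tag{11}$$

When $S_i^k\equiv S_k$ and $\omega_k\equiv0$ for all $i$ and $k$, equations (1), (4) and (11) reduce to a linear system $\dot X=A_CX$ for $X=\operatorname{col}(x_1,\dots,x_n,\eta_1,\dots,\eta_n)$. Its matrix $A_C$ is the closed-loop matrix of [1]. The following is Problem 3 of that paper.

**Problem 2.** Choose the gains in (11) so that

1. $A_C$ is Hurwitz;
2. $e_i(t)\to0$ for every follower, from all initial conditions of (1) and (4).

**Theorem 2.** Let Assumptions 1–5 hold. Choose $K_i^1$ with $A_i+B_iK_i^1$ Hurwitz, and set $K_i^2=\Gamma_i-K_i^1\Pi_i$. For any $\beta^\eta,\beta^S,\beta^D>0$, the law (11), with the observers (4) and the algorithms of Section IV, solves Problem 2 and hence Problem 1. The errors $e_i$ decay exponentially.

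**Proof.** By Proposition 1, the algorithms supply the correct sets $\mathcal R_i$ and weights $\varphi_{ik}$. Put $\xi_i=x_i-\Pi_i\Omega_i$. The first equation in (10) reads $\Pi_i\bar S_i=(A_i+B_iK_i^1)\Pi_i+B_iK_i^2$. Hence (1), (3), (10) and (11) give

$$\dot\xi_i=(A_i+B_iK_i^1)\xi_i+B_iK_i^2(\eta_i-\Omega_i),\qquad e_i=C_i\xi_i .$$

The system matrix is Hurwitz, and the input decays exponentially by Theorem 1. By variation of constants, $\xi_i$ and $e_i$ decay exponentially. This proves property 2, and Lemma 2 gives containment.

For property 1, take $\omega_k(0)=0$ and $S_i^k(0)=S_k$, values that persist for all time. Then $X$ is an arbitrary solution of $\dot X=A_CX$. Its components $x_i=\xi_i$ and $\eta_i=\eta_i-\Omega_i$ have just been shown to tend to zero. Thus $A_C$ is Hurwitz. $\square$

**Remark 2.** As in [1, Theorem 2], the gain $K_i^2$ is formed from an exact solution of (10). Under Assumptions 1–5, any continuous estimate $K_i^2(t)\to K_i^2$ still gives $e_i\to0$. Indeed, $\eta_i$ is bounded, so the additional input $B_i(K_i^2(t)-K_i^2)\eta_i$ tends to zero. Online solution of regulator equations is treated in [6].

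## VII. Example

In place of a simulation, we give an example that can be checked by hand. Follower 1 listens to leaders 2 and 3, with $a_{12}=1$ and $a_{13}=2$. Let

$$A_1=\begin{bmatrix}0&1\\0&0\end{bmatrix},\quad B_1=\begin{bmatrix}0\\1\end{bmatrix},\quad S_2=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\quad S_3=\begin{bmatrix}0&1\\-4&0\end{bmatrix},$$

and $C_1=D_2=D_3=[1\ \ 0]$. The NLIs are $\frac13$ and $\frac23$, and (10) is solved by $\Pi_1=[\frac13I\ \ \frac23I]$ and $\Gamma_1=[-\frac13\ \ 0\ \ {-\frac83}\ \ 0]$. With $K_1^1=[-1\ \ {-2}]$ and $K_1^2=[0\ \ \frac23\ \ {-2}\ \ \frac43]$, Theorem 2 gives $y_1-\frac13y_2-\frac23y_3\to0$ exponentially.

The example also explains two departures from the formulas printed in [1, Section VI].

First, the input matrix $B_C$ there feeds $\beta^\eta\omega_k$ to each observer block, omitting the pinning gain $a_{ik}$. Here that would give $\eta_1^3-\frac12\omega_3\to0$. Problem 2 is therefore posed for the loop actually formed by (1), (4) and (11). The matrix $A_C$ is unaffected.

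Second, the proof in [1] uses $Z=C_1^T(C_1C_1^T)^{-1}\bar D_1$ in the role of $\Pi_1$. Here the first row of $Z\bar S_1$ is $[0\ \ \frac13\ \ 0\ \ \frac23]$, while that of $(A_1+B_1K_1^1)Z+B_1K_1^2$ is zero. The required identity thus fails for $Z$. Using $\Pi_i$ avoids this problem and removes the rank condition on $C_i$.

## VIII. Conclusion

The containment theorem of [1] was proved under its original hypotheses from one scalar comparison lemma. Applied to constants, the lemma gives the convexity of the NLIs. Applied to matrix entries, it gives the convergence of the model estimates. Applied to $\rho(1+v_i)-1$, it gives the convergence of the state estimates, from which tracking and closed-loop stability follow directly. The decay rate obtained in this way is not claimed to be sharp.
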